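# Tight Performance Bounds for Separable Quadratic Decision Rules in Robust Network Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Woolnough, Jeyakumar and Li showed that separable quadratic decision rules lead to exact second-order cone programs under ball uncertainty. In their lot-sizing experiments, these rules were almost as good as general quadratic rules. We ask how much the omitted cross terms can be worth on a network of $N$ stores. For symmetric transport costs, the worst-case factor is $\Theta(\sqrt{\log N})$. In fact, on every symmetric network, separable quadratic rules are within $O(d\sqrt{\log N})$ of all polynomial rules of degree $d$. For asymmetric costs, cross terms can be worth a power of $N$. We also determine the worst-case loss of separable rules against unrestricted recourse: it is $\Theta(N^{1/6})$ for symmetric costs and $\Theta(N^{1/4})$ in general. No fixed polynomial degree improves either exponent.

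*Keywords:* Adjustable robust optimization, quadratic decision rules, lot-sizing, approximation guarantees, second-order cone programs

## 1. Introduction

Consider $N$ stores that are stocked before the demand $z$ is known and may exchange goods afterwards. The resulting two-stage robust lot-sizing problem is

$$
\text{(LS)}\qquad
\begin{aligned}
\min_{x,\,y(\cdot)}\quad & c^Tx+\max_{\|z\|\le r}\sum_{i,j}t_{ij}y_{ij}(z)\\
\text{s.t.}\quad & x_i+\sum_j y_{ji}(z)-\sum_j y_{ij}(z)\ge z_i,\quad y_{ij}(z)\ge0\qquad(\|z\|\le r),\\
&0\le x_i\le\Gamma .
\end{aligned}
$$

Here $c_i\ge0$ are storage costs, $t_{ij}\ge0$ are transport costs with $t_{ii}=0$, the capacity is $\Gamma\in(0,\infty]$, and the norm is Euclidean. Network lot-sizing is a standard test problem in adjustable robust optimization [2, 3].

Woolnough, Jeyakumar and Li [1] solve (LS) with three kinds of rule for $y(\cdot)$. The first is affine. The second is a general quadratic decision rule (QDR), which leads to a semidefinite program (see also [4]). The third is a *separable* QDR, which has no terms $z_iz_j$ with $i\ne j$ and leads to a second-order cone program (SOCP). On their random instances, with $N\le8$, the separable rule recovers most of the gain of the general QDR over the affine rule.

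This raises two questions. Are cross terms of little use on every network? And how far can either quadratic rule be from optimal?

We measure the loss of one class of rules against another by the worst ratio of optimal values when $\Gamma=\infty$. For finite $\Gamma$, dividing $r$ by any larger factor makes up for the restriction (Proposition 2.2). The results are as follows.

| Comparison | Symmetric $t$ | Arbitrary $t$ |
|---|---|---|
| Separable QDR against general QDR | $\Theta(\sqrt{\log N})$ | $\Omega(N^{1/24})$, at most $N^{1/4}$ |
| Separable QDR, or any fixed degree $d\ge2$, against unrestricted | $\Theta(N^{1/6})$ | $\Theta(N^{1/4})$ |
| Affine against unrestricted | $\Theta(N^{1/2})$ | $\Theta(N^{1/2})$ |

The last row is elementary and is included for comparison. The contributions are these.

**(i)** On every symmetric network, a polynomial rule of degree $d$ can be replaced by a separable QDR at a loss of $O(d\sqrt{\log N})$. The dependence on $N$ is sharp already for $d=2$.

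The proof extracts from the polynomial rule an inequality for Lipschitz functions on the network. Its dual is a transport plan with squared distances, from which we build the separable rule. We borrow the radii of Mettu and Plaxton [5] and the ball-growing method of Awerbuch [6]. The localization of electrical flows [7] is a related result in which cancellation is worth only logarithmic factors.

**(ii)** We find the exact orders of the loss against unrestricted recourse. In particular, the SOCP of [1] is an $O(N^{1/6})$-approximation for uncapacitated symmetric networks.

For general recourse matrices and nonnegative right-hand sides, affine rules have an $O(\sqrt N)$ guarantee [8]. Piecewise affine rules achieve $O(N^{1/4})$ on the nonnegative part of the ball [9, 10]. Our $N^{1/4}$ upper bound is a direct adaptation of that construction; the new parts are the exponent $1/6$ and the lower bounds for polynomial rules. The logarithmic guarantees of [11, 12] require a nonnegative recourse matrix and do not apply to (LS). El Housni and Goyal [11] explicitly ask for guarantees when the recourse matrix is a network matrix.

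**(iii)** Symmetry cannot be dropped from (i). Using finite affine planes, we construct networks on which general QDRs beat all separable QDRs by a factor $\Omega(N^{1/24})$.

Section 2 sets up the comparison and gives two certificates. Sections 3, 4 and 5 prove (i), (ii) and (iii). Section 6 states what remains open.

## 2. Decision Rules & Lower-Bound Certificates

Let $V=\{1,\dots,N\}$ and $a_+=\max\{a,0\}$. We write $\mathbf 1_A$ for the indicator vector of a set $A$, and $\mathbf 1_v$ for a unit coordinate vector. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. All implied constants are absolute. By scaling, $r=1$ unless stated otherwise.

Let $\mathcal P_d$ be the class of rules whose entries are polynomials of degree at most $d$, and let $\mathcal F$ be the class of all rules. The class $\mathcal S\subset\mathcal P_2$ of separable QDRs has entries of the form
$$a+\sum_i(b_iz_i+q_iz_i^2).$$
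The parameter $\theta\in(0,1)$ of [1] is absorbed into the coefficients.

**Definition 2.1 (Loss).** A *plan* is a pair $(x,\Lambda)$ of a positive stock vector and a positive transport budget. It is *$\mathcal R$-feasible* if some rule in $\mathcal R$ satisfies the balance and sign constraints of (LS) and has transport cost at most $\Lambda$ throughout the ball.

The *loss* $\rho_N(\mathcal R,\mathcal R')$ is the supremum of all $\rho$ such that, on some network with at most $N$ stores, a plan $(x,\Lambda)$ is $\mathcal R'$-feasible while $(\rho x,\rho\Lambda)$ is not $\mathcal R$-feasible. Restricting to $t_{ij}=t_{ji}$ defines $\rho_N^{\rm sym}(\mathcal R,\mathcal R')$.

Let $\operatorname{val}_{\mathcal R}(r)$ denote the optimal value of (LS) over rules in $\mathcal R$.

**Proposition 2.2 (Loss and Optimal Values).** *Let $\mathcal R$ be $\mathcal S$ or $\mathcal P_d$, and let $\mathcal R'$ be any of the classes above.*

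*(a) If $\rho>\rho_N(\mathcal R,\mathcal R')$, then $\operatorname{val}_{\mathcal R}(r/\rho)\le\operatorname{val}_{\mathcal R'}(r)$ for every $\Gamma$. If $\Gamma=\infty$, then also $\operatorname{val}_{\mathcal R}(r)\le\rho\operatorname{val}_{\mathcal R'}(r)$. On symmetric networks, $\rho_N^{\rm sym}$ may be used instead.*

*(b) Suppose that $(x,\Lambda)$ is $\mathcal R'$-feasible and $(\rho x,\rho\Lambda)$ is not $\mathcal R$-feasible. Then there are storage costs $c\ge0$ and transport costs $\gamma t$, $\gamma\ge0$, for which $\operatorname{val}_{\mathcal R}(1)>0$ and $\operatorname{val}_{\mathcal R}(1)\ge\rho\operatorname{val}_{\mathcal R'}(1)$ whenever $\Gamma\ge\max_ix_i$.*

*Proof.* (a) Optimal values are infima over feasible plans. If $y$ is a rule for $(\rho x,\rho\Lambda)$ at radius $r$, then $\rho^{-1}y(\rho z)$ is a rule for $(x,\Lambda)$ at radius $r/\rho$. When $\Gamma=\infty$, the plan $(\rho x,\rho\Lambda)$ is itself admissible.

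(b) The $\mathcal R$-feasible plans form a convex, upward closed set. Separation gives a nonzero $(c,\gamma)\ge0$ such that all its members satisfy $c^Tx'+\gamma\Lambda'\ge\rho(c^Tx+\gamma\Lambda)>0$. $\square$

Thus the loss is exactly the worst ratio of optimal values without capacities.

**Building separable rules.** Fix an $\mathcal F$-feasible plan. Call a demand vector $D$ *servable* if it can be met from the stock $x$ at transport cost at most $\Lambda$. The vector $x$ and all vectors of norm at most one are servable.

**Lemma 2.3 (Mixing).** *Let $D^k$ be servable vectors. Let $q_k$ be separable quadratics with $q_k\ge0$ and $\sum_kq_k\le\rho$ on the ball. Then a separable rule meets the demand $\sum_kq_k(z)D^k$ from the stock $\rho x$ at cost at most $\rho\Lambda$.*

*Proof.* If the shipment $y^k$ serves $D^k$, use $\sum_kq_k(z)y^k$. $\square$

**Potentials.** Add a sink $0$ and *disposal arcs* $(v,0)$ of cost zero. Let $y_{v0}(z)\ge0$ be the slack in the balance constraint of store $v$. It belongs to the same class of functions as the rule. Sums over arcs $e$ include the disposal arcs.

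For $\phi\in\mathbb R^V$, put $\phi_0=0$ and $\nabla\phi(u,v)=\phi_v-\phi_u$. Flow balance gives
$$\sum_e y_e(z)\nabla\phi(e)=\phi^T(z-x).\tag{2.1}$$

Call $\psi$ a *potential* if its reduced costs $t^\psi_e=t_e-\nabla\psi(e)$ are all nonnegative. On a disposal arc, $t^\psi_{v0}=\psi_v$. Write
$$[\psi]=\Lambda+x^T\psi .$$
Multiplying the plan by $\rho$ multiplies $[\psi]$ by $\rho$. By (2.1), every feasible rule satisfies
$$0\le\sum_e t^\psi_e y_e(z)\le[\psi]-\psi^Tz.\tag{2.2}$$
Maximizing $\psi^Tz$ over the ball gives
$$\|\psi\|\le[\psi].\tag{2.3}$$

Polynomial rules satisfy more, because a nonnegative polynomial that is small at a point has a small derivative there.

**Lemma 2.4 (A Bernstein-Type Inequality).** *For each $d\ge1$ there is a symmetric probability measure $\nu_d$ on $[-1,1]$ such that*
$$f'(0)^2\le d^2f(0)\int f\,d\nu_d$$
*for every polynomial $f$ of degree at most $d$ that is nonnegative on $[-1,1]$. The measure $\nu_2$ is uniform on $\{-1,1\}$.*

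*Proof.* By the Fejér–Riesz theorem [13], $f(\sin\vartheta)=|P(e^{i\vartheta})|^2$ for a polynomial $P$ of degree at most $d$. Then $G(\vartheta)=e^{-id\vartheta}P(e^{2i\vartheta})$ is a trigonometric polynomial of degree at most $d$, and $|G(\vartheta)|^2=f(\sin2\vartheta)$. Differentiating gives $f'(0)^2\le f(0)|G'(0)|^2$.

M. Riesz's interpolation formula [14] states that
$$G'(0)=d\sum_{k=1}^{2d}(-1)^{k+1}\omega_kG(\vartheta_k),\qquad \vartheta_k=\frac{(2k-1)\pi}{2d},\qquad \omega_k=\frac1{4d^2\sin^2(\vartheta_k/2)},$$
where $\sum_k\omega_k=1$. Apply Cauchy–Schwarz, and let $\nu_d$ put mass $\omega_k$ at $\sin2\vartheta_k$. The exchange $k\leftrightarrow2d+1-k$ shows that $\nu_d$ is symmetric. $\square$

**Proposition 2.5 (Certificates).** *Let $\mu$ and $\psi^k$ be potentials, and let $m^k\in\mathbb R^V$.*

*(a) Suppose that the plan is $\mathcal P_d$-feasible and that $\sum_k(\nabla m^k(e))^2/t_e^{\psi^k}\le t_e^\mu$ for every arc $e$. Then*
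$$\sum_k\frac{\|m^k\|^2}{[\psi^k]}\le d^2[\mu].$$

*(b) Suppose that the plan is $\mathcal S$-feasible, that $k$ ranges over a set of stores, and that $(\nabla m^k(e))^2\le t_e^\mu\, t_e^{\psi^k}$ for every $e$ and $k$. Then*
$$\sum_k\frac{(m^k_k)^2}{[\psi^k]}\le4[\mu].$$

*Proof.* (a) Fix $k$ with $m^k\ne0$. Put $f_e(\tau)=y_e(\tau m^k/\|m^k\|)$ and $\bar f_e=\int f_e\,d\nu_d$. Differentiating (2.1) gives $\|m^k\|=\sum_ef_e'(0)\nabla m^k(e)$. By Lemma 2.4 and Cauchy–Schwarz,
$$\|m^k\|^2\le d^2\Big(\sum_e y_e(0)\frac{(\nabla m^k(e))^2}{t_e^{\psi^k}}\Big)\Big(\sum_et_e^{\psi^k}\bar f_e\Big).$$
The last factor is at most $[\psi^k]$, by (2.2) and the symmetry of $\nu_d$. Divide by $[\psi^k]$, sum over $k$, and apply (2.2) to $\mu$ at $z=0$.

(b) Write $y_e(z)=a_e+\sum_k(b_{ek}z_k+q_{ek}z_k^2)$, and put
$$g_{ek}=a_e+q_{ek}=\tfrac12\big(y_e(\mathbf 1_k)+y_e(-\mathbf 1_k)\big)\ge0.$$
Lemma 2.4, applied along a unit vector $u$, gives
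$$\Big(\sum_kb_{ek}u_k\Big)^2\le4a_e\sum_kg_{ek}u_k^2.$$
By homogeneity this holds for all $u$. Thus $b_{ek}=0$ whenever $g_{ek}=0$, and the choice $u_k=b_{ek}/g_{ek}$ gives $\sum_kb_{ek}^2/g_{ek}\le4a_e$.

The coefficient of $z_k$ in (2.1) gives $m^k_k=\sum_eb_{ek}\nabla m^k(e)$. Hence
$$(m^k_k)^2\le\Big(\sum_et^\mu_e\frac{b_{ek}^2}{g_{ek}}\Big)\Big(\sum_et_e^{\psi^k}g_{ek}\Big)\le[\psi^k]\sum_et^\mu_e\frac{b_{ek}^2}{g_{ek}}.$$
Divide by $[\psi^k]$, sum over $k$, and use $\sum_et_e^\mu a_e\le[\mu]$. $\square$

In (a), the vectors $m^k$ must share the reduced cost $t^\mu_e$. In (b), each may use all of it. Both of our separations between $\mathcal S$ and $\mathcal P_2$ exploit this difference.

## 3. Symmetric Networks: Separable & Polynomial Decision Rules

In this section $t$ is symmetric. Replacing $t$ by shortest-path distances does not change the feasible plans of any class, since shipments can be rerouted along fixed shortest paths. We therefore assume the triangle inequality. Potentials are then exactly the nonnegative 1-Lipschitz functions on $V$.

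Fix an $\mathcal F$-feasible plan. Define $R_v>0$ by
$$\sum_jx_j(R_v-t_{jv})_+=\Lambda.\tag{3.1}$$

**Lemma 3.1 (Supply Radii).** *The function $R$ is 1-Lipschitz, $R_v\le2\Lambda$, and $(\Lambda/R_v)\mathbf 1_v$ is servable.*

*Proof.* Since $R_v+t_{uv}-t_{ju}\ge R_v-t_{jv}$, we have $R_u\le R_v+t_{uv}$. Applying (2.3) to the potential $j\mapsto(R_v-t_{jv})_+$ gives $R_v\le2\Lambda$. Finally, let each store $j$ contribute $x_j(1-t_{jv}/R_v)_+$ to $v$. This supplies $\Lambda/R_v$ units, each at cost at most $R_v$. $\square$

Put $H=8\log_2N+2$. Call a potential $w$ *low* if $w_v\le R_v/H$ for all $v$. The next proposition reduces the construction of a separable rule to an inequality for low potentials.

**Proposition 3.2 (A Criterion for Separable Rules).** *Let $A,B>0$. Suppose that every low potential satisfies*
$$\|w\|^2\le A\Lambda^2+B\Lambda\sum_v\frac{x_vw_v^2}{R_v}.\tag{3.2}$$
*Then $(\rho x,\rho\Lambda)$ is $\mathcal S$-feasible for $\rho=\sqrt A+\sqrt{B+H\sqrt A}$.*

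*Proof.* **Step 1: a transport plan.** Put $K_j=B\Lambda x_j/R_j$, and consider the linear program
$$\min_{\pi,\sigma\ge0}\Big\{\sum_{i,j}\pi_{ij}t_{ij}^2+\sum_i\sigma_i\frac{R_i^2}{H^2}\ :\ \sigma_i+\sum_j\pi_{ij}=1,\ \ \sum_i\pi_{ij}\le K_j\Big\}.$$
By duality, its value is the maximum over $\beta\ge0$ of
$$\sum_i\min\Big\{\frac{R_i^2}{H^2},\ \min_j(t_{ij}^2+\beta_j)\Big\}-\sum_jK_j\beta_j.$$
Given $\beta$, set $w_i=\min\{R_i/H,\min_j(t_{ij}+\sqrt{\beta_j})\}$. This is a low potential. The $i$th term of the first sum is at most $w_i^2$, and $w_j^2\le\beta_j$. By (3.2), the value is at most $A\Lambda^2$. Fix an optimal $(\pi,\sigma)$.

**Step 2: moving the demand.** For $i\ne j$, put $\alpha_{ij}=t_{ij}/(\sqrt A\Lambda)$ if $t_{ij}>0$, and $\alpha_{ij}=1$ otherwise. Ship
$$\pi_{ij}\frac{(\alpha_{ij}+z_i)^2}{4\alpha_{ij}}\ \text{ from $j$ to $i$},\qquad \pi_{ij}\frac{(\alpha_{ij}-z_i)^2}{4\alpha_{ij}}\ \text{ from $i$ to $j$}.$$
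These shipments are nonnegative and separable. Their net effect is to send $\pi_{ij}z_i$ from $j$ to $i$. Their total cost is at most
$$\frac{\sum_{i,j}\pi_{ij}t_{ij}^2}{2\sqrt A\Lambda}+\frac{\sqrt A\Lambda}2\|z\|^2\le\sqrt A\Lambda.$$
The demand that remains at $j$ is $\sum_iP_{ij}z_i$, where $P=\pi+\operatorname{diag}(\sigma)$ has row sums one.

**Step 3: meeting the remaining demand.** For $\lambda>0$, we have
$$z_i\le\frac{R_j}{4\lambda\Lambda}+\frac{\lambda\Lambda}{R_j}z_i^2.$$
Put $g_j=\sigma_jR_j/(H\sqrt A\Lambda)$. Step 1 and $\sigma_j\le1$ give $\|g\|\le1$. Since $\sum_i\pi_{ij}\le K_j$, the remaining demand vector is at most
$$\frac B{4\lambda}\,x+\frac{H\sqrt A}{4\lambda}\,g+\sum_j\Big(\lambda\sum_iP_{ij}z_i^2\Big)\frac\Lambda{R_j}\mathbf 1_j.$$
The vectors $x$, $g$ and $(\Lambda/R_j)\mathbf 1_j$ are servable. Their coefficients sum to at most $\lambda+(B+H\sqrt A)/(4\lambda)$, whose minimum over $\lambda$ is $\sqrt{B+H\sqrt A}$. Apply Lemma 2.3 and add the shipments of Step 2. $\square$

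To verify (3.2), we cut a low potential into pieces that each meet little stock.

**Lemma 3.3 (Localization).** *For every low potential $w$, there are potentials $\phi^k$ with pairwise disjoint supports and 3-Lipschitz functions $w^k$ such that*
$$x^T\phi^k\le\Lambda,\qquad 0\le w^k\le\min\{w,\tfrac32\phi^k\},\qquad \frac{(w^k_v)^2}{\phi^k_v}\le\frac{3Hw_v^2}{2R_v},\qquad \sum_k\|w^k\|^2\ge\tfrac12\|w\|^2.$$

*Proof.* Give store $v$ the weight $w_v^2$, and remove stores in rounds until none remain.

In round $k$, let $v_k$ be a remaining store of largest weight, and put $\eta_k=R_{v_k}/H$. Let $B_j$ be the set of remaining stores within distance $4j\eta_k$ of $v_k$. Take the least $j\ge0$ for which $B_{j+1}$ has at most twice the weight of $B_j$. The choice of $v_k$ ensures $j\le\log_2N$. Put $G_k=B_j$ and remove $B_{j+1}$. Together, the sets $G_k$ carry at least half of the total weight.

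Define
$$\chi^k_v=\big(1-\operatorname{dist}(v,G_k)/\eta_k\big)_+,\qquad \phi^k_v=\eta_k\chi^k_v,\qquad w^k_v=w_v\chi^k_v.$$
Every $v$ in the support of $\chi^k$ lies within $(4\log_2N+1)\eta_k=R_{v_k}/2$ of $v_k$. For such $v$,
$$\tfrac12R_{v_k}\le R_v\le\tfrac32R_{v_k},\qquad w_v\le\tfrac32\eta_k.\tag{3.3}$$

If $k<k'$, then $\operatorname{dist}(G_k,G_{k'})>4\eta_k$ by construction. A common point of the two supports would give $\eta_{k'}\le3\eta_k$ by (3.3), and hence $\operatorname{dist}(G_k,G_{k'})<4\eta_k$. So the supports are disjoint.

On its support, $\phi^k_v\le\eta_k\le R_{v_k}/2\le R_{v_k}-t_{vv_k}$. Thus (3.1) gives $x^T\phi^k\le\Lambda$. The two pointwise bounds follow from (3.3), and the last bound holds because $w^k=w$ on $G_k$. Finally, if $v$ lies in the support of $\chi^k$, then for every $u$,
$$|w^k_u-w^k_v|\le\chi^k_u|w_u-w_v|+w_v|\chi^k_u-\chi^k_v|\le\tfrac52t_{uv}.\qquad\square$$

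**Theorem 3.4 (Separable versus Polynomial Rules).** *For $d\ge2$,*
$$\Omega\big(\sqrt{\log N}\big)\le\rho_N^{\rm sym}(\mathcal S,\mathcal P_2)\le\rho_N^{\rm sym}(\mathcal S,\mathcal P_d)\le O\big(d\sqrt{\log N}\big).$$

*Proof.* **Upper bound.** Let the plan be $\mathcal P_d$-feasible, and let $w$ be a low potential. Using Lemma 3.3, put
$$\mu_v=\frac{Hw_v^2}{6R_v},\qquad \psi^k=\frac{\phi^k}2,\qquad m^k=\frac{w^k}{\sqrt{72}}.$$
On the convex region $0\le w\le R/H$, the partial derivatives of $w^2/R$ are bounded in absolute value by $2/H$ and $1/H^2$. Hence $\mu$ is $\frac12$-Lipschitz. On arcs between stores, both $t^\mu_e$ and $t^{\psi^k}_e$ are therefore at least $t_e/2$.

At most two of the $\nabla m^k(e)$ are nonzero on such an arc, so
$$\sum_k\frac{(\nabla m^k(e))^2}{t_e^{\psi^k}}\le2\cdot\frac{9t_e^2/72}{t_e/2}=\frac{t_e}2\le t_e^\mu.$$
On a disposal arc $(v,0)$, the sum has at most one nonzero term, and this is at most $Hw_v^2/(24R_v)\le\mu_v$.

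Since $[\psi^k]\le\frac32\Lambda$, Proposition 2.5(a) gives
$$\|w\|^2\le144\sum_k\|m^k\|^2\le216d^2\Lambda[\mu].$$
This is (3.2) with $A=216d^2$ and $B=36d^2H$. Proposition 3.2 gives the upper bound.

**Lower bound.** For all large even $N$, there are 3-regular graphs on $N$ vertices whose Laplacian $L$ has second eigenvalue $\lambda_2$ bounded below by a positive constant [15]. Let $t$ be the graph distance, and put $x_v=\alpha=N^{-1/2}$.

With $L^+$ the pseudoinverse, put $f_{uv}(z)=(L^+z)_v-(L^+z)_u$ for adjacent $u,v$. Ship $(\alpha+f_{uv})^2/(4\alpha)$ from $u$ to $v$. The net inflow at $v$ is $z_v-\frac1N\sum_jz_j\ge z_v-x_v$. The cost is
$$\sum_{\text{edges }uv}\frac{\alpha^2+f_{uv}^2}{2\alpha}=\frac{3\sqrt N}4+\frac{\sqrt N}2z^TL^+z\le\Big(\frac34+\frac1{2\lambda_2}\Big)\sqrt N=:\Lambda.$$
Thus $(x,\Lambda)$ is $\mathcal P_2$-feasible.

Put $h=\lfloor\frac12\log_3N\rfloor\ge1$, and take
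$$\mu\equiv1,\qquad\psi^k_v=\tfrac12(h-t_{kv})_+,\qquad m^k=\psi^k/\sqrt h\qquad(k\in V).$$
On arcs between stores, $(\nabla m^k(e))^2\le t_e^2/4\le t^\mu_et_e^{\psi^k}$. On disposal arcs, $(m^k_v)^2\le\psi^k_v$. The support of $\psi^k$ has at most $3^h\le\sqrt N$ points, so $x^T\psi^k\le h/2\le\sqrt N=x^T\mu$.

If $(\rho x,\rho\Lambda)$ is $\mathcal S$-feasible, Proposition 2.5(b) gives
$$Nh/4\le4\rho^2(\Lambda+\sqrt N)^2.$$
Hence $\rho=\Omega(\sqrt{\log N})$. $\square$

## 4. Worst-Case Comparisons with Unrestricted Recourse

We now compare the rules with $\mathcal F$. Proposition 3.2 again supplies the symmetric upper bound.

**Theorem 4.1 (Sharp Exponents).** *For $d\ge2$,*
$$\Omega(N^{1/6}/d)\le\rho_N^{\rm sym}(\mathcal P_d,\mathcal F)\le\rho_N^{\rm sym}(\mathcal S,\mathcal F)\le O(N^{1/6}),$$
$$\Omega(N^{1/4}/d)\le\rho_N(\mathcal P_d,\mathcal F)\le\rho_N(\mathcal S,\mathcal F)\le N^{1/4}.$$
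*The symmetric lower bound holds already for stores on a line.*

*Proof.* **Upper bound for arbitrary costs.** For $b>0$,
$$z\le\frac{\sqrt N}{4b}\cdot\frac{\mathbf 1_V}{\sqrt N}+\sum_ibz_i^2\,\mathbf 1_i.$$
Lemma 2.3 applies with $\rho=b+\sqrt N/(4b)$, which equals $N^{1/4}$ at $b=N^{1/4}/2$. This is the dominating simplex of [9, 10], with a parabola in place of a piecewise affine function.

**Upper bound for symmetric costs.** Fix an $\mathcal F$-feasible plan and a low potential $w$. The pieces from Lemma 3.3 satisfy $x^Tw^k\le\frac32\Lambda$. Collect them into groups, closing a group as soon as the sum of its values $x^Tw^k$ reaches $\frac32\Lambda$. There are at most $1+2x^Tw/(3\Lambda)$ groups.

The sum $g$ of the pieces in a group satisfies $x^Tg\le3\Lambda$. Because the supports are disjoint, $g$ is also the maximum of those pieces, so it is 3-Lipschitz. Applying (2.3) to $g/3$ gives $\|g\|\le6\Lambda$. Summing squares over the groups shows that every low potential satisfies
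$$\|w\|^2\le72\Lambda^2+48\Lambda\,x^Tw.\tag{4.1}$$

Now put $h=\Lambda N^{-1/3}$ and $w'=(w-h)_+$, which is again a low potential. Since $R_v\le2\Lambda$,
$$w'_v\le\frac{w_v^2}{4h}\le\frac{N^{1/3}}2\cdot\frac{w_v^2}{R_v}.$$
Applying (4.1) to $w'$ yields
$$\|w\|^2\le2Nh^2+2\|w'\|^2\le(2N^{1/3}+144)\Lambda^2+48N^{1/3}\Lambda\sum_v\frac{x_vw_v^2}{R_v}.$$
Thus (3.2) holds with $A,B=O(N^{1/3})$. Also $H\sqrt A=O(N^{1/6}\log N)=O(N^{1/3})$. Proposition 3.2 gives $\rho=O(N^{1/6})$.

**Lower bounds.** Take $M=\lfloor N/2\rfloor$ pairs, each consisting of a warehouse $a_k$ with stock $\sqrt2$ and an outlet $b_k$ with stock $\varepsilon\le1$. The arc $(a_k,b_k)$ costs one. Shipping $(z_{b_k}-\varepsilon)_+$ along it meets all demands, since $z_{a_k}+(z_{b_k})_+\le\sqrt2$. The total cost is at most $\min\{\sqrt M,1/(4\varepsilon)\}$.

Give the arcs between different pairs costs so large that the conditions of Proposition 2.5(a) hold on them for the fixed vectors below. Unspecified entries of these vectors are zero. In each case, suppose that $(\rho x,\rho\Lambda)$ is $\mathcal P_d$-feasible.

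*Symmetric costs.* Let $(b_k,a_k)$ also cost one; the pairs can then be placed far apart on a line. Put $\Lambda=M^{1/3}$, $\varepsilon=1/\Lambda$, and
$$\mu_{b_k}=\varepsilon/2\ \text{ for all }k,\qquad\psi^k_{a_k}=\psi^k_{b_k}=\Lambda,\qquad m^k=\mathbf 1_{b_k}/\sqrt2.$$
On $(a_k,b_k)$, $(b_k,a_k)$ and $(b_k,0)$, only $m^k$ has a nonzero difference, and $t_e^\mu t_e^{\psi^k}\ge\frac12$. For the original plan, $[\mu]=\frac32\Lambda$ and $[\psi^k]\le4\Lambda$. Proposition 2.5(a) gives $M/2\le6d^2\rho^2\Lambda^2$, so
$$\rho^2\ge M^{1/3}/(12d^2).$$

*Arbitrary costs.* Give $(b_k,a_k)$ a large cost as well. Put $\Lambda=\sqrt M$, $\varepsilon=1/\Lambda$, and
$$\mu_{b_k}=\tfrac12\ \text{ for all }k,\qquad\psi^k_{a_k}=2\Lambda,\quad\psi^k_{b_k}=\Lambda,\qquad m^k=\sqrt{\Lambda/2}\;\mathbf 1_{b_k}.$$
On $(a_k,b_k)$ and $(b_k,0)$, we have $t_e^\mu t_e^{\psi^k}\ge\Lambda/2$. For the original plan, $[\mu]=\frac32\Lambda$ and $[\psi^k]\le5\Lambda$. Hence $M\Lambda/2\le\frac{15}2d^2\rho^2\Lambda^2$, so
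$$\rho^2\ge\sqrt M/(15d^2).\qquad\square$$

**Remark 4.2 (Affine rules).** The loss of $\mathcal P_1$ against $\mathcal F$ is $\Theta(\sqrt N)$ in both settings. For the upper bound, $z\le\mathbf 1_V$ and $\mathbf 1_V/\sqrt N$ is servable.

For the lower bound, take $t_{ij}=1$ for $i\ne j$, $x_i=N^{-1/2}$ and $\Lambda=\sqrt N$. This plan is $\mathcal F$-feasible because $\sum_i(z_i)_+\le\sqrt N$. A nonnegative affine rule satisfies $|\partial_iy_e|\le y_e(0)$. By (2.1), the arcs incident to $i$ therefore carry total flow at least one at $z=0$. For the plan $(\rho x,\rho\Lambda)$, summing over $i$ gives $N\le2\rho\Lambda+\rho\sum_ix_i=3\rho\sqrt N$.

**Remark 4.3 (The capacity used in [1]).** All lower-bound examples so far have $x_i\le\sqrt2$. By Proposition 2.2(b), they give the same lower bounds on cost ratios under the choice $r=\Gamma/\sqrt2$ made in [1].

## 5. Asymmetric Networks: A Polynomial Gain from Cross Terms

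By Theorem 4.1, the classes $\mathcal S$ and $\mathcal P_2$ have the same worst-case order of loss. On a particular asymmetric network, however, they can be far apart.

**Theorem 5.1 (Polynomial Separation).** $\ \Omega(N^{1/24})\le\rho_N(\mathcal S,\mathcal P_2)\le N^{1/4}$.

*Proof.* The upper bound follows from Theorem 4.1. For each prime $p$, we construct a network with $\Theta(p^{12})$ stores and loss $\Omega(\sqrt p)$. Bertrand's postulate then gives the lower bound.

**The network.** In the plane $\mathbb F_p^2$, call the $p^2$ nonvertical lines *lines* and the $p$ vertical lines *columns*. The network consists of $p^4$ identical blocks. Each store is labelled by a line, a point, or the symbol $*$. A block contains:

- one *hub* for each point, with stock $3p$;
- one hub labelled $*$, with stock $3p^4$;
- for each line $\ell$, a *cluster* of $p^6$ stores labelled $\ell$, each with stock $p^{-5}$, one of which is the hub of $\ell$;
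- for each line $\ell=\{u_1,\dots,u_p\}$, a directed path of $2p$ further stores, labelled $u_1,\ell,u_2,\ell,\dots,u_p,\ell$;
- for each column $\{u_1,\dots,u_p\}$, a directed path of $2p$ further stores, labelled $*,u_1,*,u_2,\dots,*,u_p$.

Each path store has stock $2$. Arcs inside a cluster cost zero. So do the *connectors*, which run from each hub to the path stores of its block with the same label. Forward arcs between consecutive path stores cost one. All other arcs within a block cost $p$, and arcs between blocks cost $4p^2$. Put $\Lambda=9p^6$.

**A general QDR.** In a given block, let $\zeta_\ell$ be the total demand of the cluster of $\ell$. Put
$$\xi_u=\frac1p\sum_{\ell\ni u}\zeta_\ell,\qquad\bar\xi=\frac1{p^2}\sum_u\xi_u=\frac1{p^2}\sum_\ell\zeta_\ell.$$
Lines of different slopes meet once, and distinct parallel lines do not meet. Therefore
$$p^2\sum_u\xi_u^2=p\|\zeta\|^2+\Big(\sum_\ell\zeta_\ell\Big)^2-\sum_{s\in\mathbb F_p}\Big(\sum_{\ell\text{ of slope }s}\zeta_\ell\Big)^2.$$
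This identity and Cauchy–Schwarz give
$$\sum_u(\xi_u-\bar\xi)^2\le\frac{\|\zeta\|^2}p,\qquad p\bar\xi^2\le\frac{\|\zeta\|^2}p,\qquad\sum_u\xi_u^2\le\|\zeta\|^2.\tag{5.1}$$

The rule is the sum of a linear, a constant and a quadratic part.

*Linear part $f$.* On the path of $\ell$, send $\zeta_\ell/p$ from each point-labelled store to its successor. On a column path, send $\xi_u$ into the store labelled $u$ from its predecessor. On each connector, send the signed amount that balances its path store.

Each point hub is then balanced, and the hub of $\ell$ receives $\zeta_\ell$. The hub $*$ supplies $\sum_\ell\zeta_\ell\le p^4$.

*Constant part $a$.* On the path arcs just used, add $1/p$ on line paths and $1$ on column paths. Add $1$ on connectors to line paths and $p$ on connectors to column paths.

These constants take at most $1$ from a path store, $2p$ from a point hub, $p$ from a cluster, and $p^3$ from the hub $*$. Every store outside the clusters thus keeps at least one unit for its own demand. Within a cluster, the required affine net flows are realized at no cost by adding large constants in both directions.

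*Quadratic part.* Since $f_e+a_e+f_e^2/(4a_e)\ge0$, it remains to add nonnegative quadratic circulations that put at least $f_e^2/(4a_e)$ on each connector and each used path arc. Circulations do not affect balance.

1. On each connector and its reverse arc, circulate $f_e^2/(4a_e)$. By (5.1), this costs at most $p\big(\frac{\|\zeta\|^2}{2p}+\frac{\|\zeta\|^2}{2p}\big)=\|\zeta\|^2$.
2. Close each path by the arc from its last store to its first. The resulting cycle costs at most $3p$. Around the cycle of $\ell$, circulate $\zeta_\ell^2/(4p)$. This costs at most $\frac34\|\zeta\|^2$ in total.
3. Around the cycle of a column $C$, circulate
$$\tfrac12\Big(\bar\xi^2+\sum_{u\in C}(\xi_u-\bar\xi)^2\Big).$$
This is at least $\xi_u^2/4$ for every $u\in C$. By (5.1), the total cost is at most $3\|\zeta\|^2$.

Summed over all blocks, $\|\zeta\|^2$ is at most $p^6$, so the quadratic part costs less than $5p^6$. The constant part costs $2p^2$ per block, or $2p^6$ in all. The linear part costs twice the total demand of the $p^{12}$ cluster stores, which is at most $2p^6$. Hence the plan is $\mathcal P_2$-feasible.

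**A certificate against separable rules.** Let $\mu$ be $0$ on stores labelled $*$ and $1/p$ elsewhere. Arcs of cost zero between stores join equal labels. Thus $\mu$ is a potential, with $t^\mu_e\ge t_e/2$ on all arcs between stores.

Fix a store $k$ in the cluster of $\ell$. Let $U$ be the set of stores in its block that are labelled by $\ell$ or by a point of $\ell$. Call an arc *crossing* if exactly one of its ends lies in $U$.

The path of $\ell$ has no crossing arc. Every other path in the block has at most two, because another line or a column meets $\ell$ in at most one point.

Put $m^k=\sqrt{p/8}\,\mathbf 1_U$. Define $\psi^k$ to be zero outside the block, and $p^2+p/2$ on its hubs and clusters. At a path store $v$ of the block, put
$$\psi^k_v=p^2+\frac p4\cdot\#\{\text{crossing arcs on the path from $v$ to its end}\}.$$
This function does not increase along connectors or path arcs, and varies by at most $p/2$ in the block. It is therefore a potential.

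We check that $t^\mu_et^{\psi^k}_e\ge p/8$ on every crossing arc.

- No zero-cost arc between stores is crossing.
- A crossing path arc has $t_e^\mu\ge\frac12$ and $t_e^{\psi^k}\ge p/4$.
- On an arc of cost $p$ or $4p^2$, both reduced costs are at least $p/2$.
- A disposal arc leaving $U$ has $t^\mu_e=1/p$ and $t_e^{\psi^k}\ge p^2$.

A block holds $O(p^4)$ units of stock, of which $O(p^3)$ lie outside the hub $*$. Hence $[\psi^k]=O(p^6)$ and $[\mu]=O(p^6)$. If $(\rho x,\rho\Lambda)$ is $\mathcal S$-feasible, Proposition 2.5(b), applied to the $p^{12}$ cluster stores, gives
$$p^{12}\cdot\frac p8\le O(\rho^2p^{12}).$$
Thus $\rho=\Omega(\sqrt p)$. $\square$

## 6. Conclusion and Outlook

The value of cross terms in robust lot-sizing depends on the symmetry of the transport costs. On symmetric networks, the separable rule of [1] is within a factor of order $\sqrt{\log N}$ of every polynomial rule of fixed degree, and within a factor of order $N^{1/6}$ of unrestricted recourse. Both orders are attained. Without symmetry, the second order becomes $N^{1/4}$ and cross terms can give a polynomial gain.

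Three questions remain open. The exponent of $\rho_N(\mathcal S,\mathcal P_2)$ has only been located between $1/24$ and $1/4$. We have not shown that the dependence on $d$ in Theorems 3.4 and 4.1 is sharp. Finally, the random costs used in [1] need not be symmetric, so Theorem 3.4 does not cover those experiments; explaining them calls for an average-case analysis.
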